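\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\E}{\mathbf{E}}
\let\Pr\relax
\DeclareMathOperator{\Pr}{\mathbf{Pr}}
\newcommand{\OPT}{\mathrm{Opt}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\one}{\mathbf{1}}

\title{Constant-factor Strong Revenue Monotonicity\\ for All Downward-closed Set Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

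\begin{document}
\maketitle

\begin{abstract}
Suppose that an auctioneer holds a product prior on $[0,1]^n$ and knows only that it underestimates the bidders' values.
How much of the prior's optimal revenue can she secure?
Under a matroid constraint Myerson's auction secures all of it.
Chen, Huang, Majdi, and Yan showed that this fails for every other downward-closed set system, and that Myerson's auction may keep an arbitrarily small fraction.
We prove that a different auction always keeps a constant fraction.
For every downward-closed set system and every product prior, one randomized, universally truthful auction earns an absolute constant fraction of the prior's optimal revenue on all stochastically larger product distributions.
No regularity or closeness is assumed.
The true values may also be correlated, provided that each value dominates its prior conditionally on the others.
The proof uses spread distributions and a container argument.
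It is an existence result: the constant is very small, and we do not claim computational efficiency.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a single-parameter auction each of $n$ bidders has a private value for being served, and a set system specifies which groups of bidders can be served together.
The system is \emph{downward-closed} if every subset of a feasible group is feasible.
Matroids, knapsacks, conflict graphs, and combinatorial auctions with known single-minded demands all have this form.

When the values are independent and their distributions are known, Myerson~\cite{Mye81} identified the revenue optimal auction.
An auctioneer who is unsure of the distributions may reasonably work with a cautious estimate.
She would then hope that bidders who turn out to be richer than expected do not ruin her revenue.

\subsection{Underestimated Priors and Revenue Guarantees}

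Let $\tD$ be the estimate, and let $\OPT(\tD)$ be its optimal revenue.
Let $D$ be the true distribution, which stochastically dominates $\tD$.
\emph{Strong revenue monotonicity} says that Myerson's auction for $\tD$ earns at least $\OPT(\tD)$ on $D$.
Devanur, Huang, and Psomas~\cite{DHP16} proved it for matroids.

Chen, Huang, Majdi, and Yan~\cite{CHMY22} proved that no other downward-closed set system has this property.
Already with three bidders, the fraction of $\OPT(\tD)$ that survives can be arbitrarily small.
They recovered an approximate guarantee when $D$ is close to $\tD$, at a precision that increases with the number of bidders.

These results concern one particular auction.
They leave open whether a lower bound on the values is \emph{enough information} to earn good revenue beyond matroids.
If $D$ were known, some auction would earn $\OPT(\tD)$.
The difficulty is that a single auction must work for all $D$.
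The standard device of keeping only one scale of prices loses a factor logarithmic in $n$, and we know of no better published guarantee.

\paragraph{Our Contribution.}
We show that a lower bound is enough, up to an absolute constant (Theorem~\ref{thm:main}).
For every downward-closed set system and every product prior $\tD$ on $[0,1]^n$, there is a randomized truthful auction $M$ with
\[
    M(D) \ge c \cdot \OPT(\tD)
\]
for every product distribution $D \succeq \tD$.
The guarantee extends to correlated $D$ in which each value dominates its prior conditionally on the other values.
The constant cannot be $1$ (Section~\ref{sec:limits}).
Table~\ref{tab:summary} compares the guarantees.

\begin{table}[t]
\centering
\caption{Revenue guarantees from an underestimate $\tD$. Here $c$ is an absolute constant.}
\label{tab:summary}
\small
\begin{tabular}{lllll}
\toprule
Constraint & True distribution & Auction & Guarantee & \\
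\midrule
Matroid & any product $D\succeq\tD$ & Myerson's & $\OPT(\tD)$ & \cite{DHP16}\\
Arbitrary & $\epsilon$-close product $D\succeq\tD$ & Myerson's & $\OPT(\tD)-\epsilon$ & \cite{CHMY22}\\
Downward-closed & any product $D\succeq\tD$ & Myerson's & no constant fraction & \cite{CHMY22}\\
Downward-closed & conditionally dominating & new & $c\cdot\OPT(\tD)$ & \textbf{Thm.~\ref{thm:main}}\\
\bottomrule
\end{tabular}
\end{table}

The obstacle is the following.
If an auction would serve a bidder at a high price and also at a low one, truthfulness lets it charge only the low one.
A larger distribution can make such coincidences typical.
We control them in three steps.
\begin{enumerate}
\item We split a random subset of the prior's winners into stages, roughly in decreasing order of price.
Given any outcome of the earlier stages, fresh bidders can fill much of the next one.
\item In each stage we take the first available outcome in a random order.
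A bidder who is not selected then has no effect on the rest of the auction.
We find an order that collects enough value even when each bidder's selection probability is counted only up to a small cap.
This is the main technical step.
\item We simulate half of the stages from the prior, so that no bids can influence them.
Their randomness lets us bound the expected sum of a bidder's future caps, whatever the others bid.
After subsampling the offers, a price is unlikely to be undercut later.
\end{enumerate}

\subsection{Learning from Understated Values}

Monotonicity is also the basis of sample complexity bounds for optimal auctions~\cite{GHZ19,CHMY22}.
Those bounds assume that the samples come from the distribution on which the auction is run.
Old data from a growing market, for example, need not satisfy this assumption.

\paragraph{Our Contribution.}
Consider a downward-closed set system of rank $k$, and $O(\frac{nk}{\epsilon^2}\log\frac{nk}{\epsilon\delta})$ samples from a product distribution $\tD$ on $[0,1]^n$.
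With probability $1-\delta$ we obtain an auction that earns $c\,(\OPT(\tD)-\epsilon)$ on every distribution that conditionally dominates $\tD$ (Corollary~\ref{cor:samples}).

\subsection{Related Works}

The closest works are \cite{DHP16,CHMY22}.
Arsenis, Drosis, and Kleinberg~\cite{ADK20} asked whether adding misspecified bidders can hurt Myerson's auction, and also found that matroids are the exact boundary.
Dughmi, Roughgarden, and Sundararajan~\cite{DRS09} gave a similar characterization for VCG.
With several items even the optimal revenue is not monotone~\cite{HR15}, though it is approximately monotone in broad settings~\cite{RW18,Yao18}.

Restricted auction formats suffer growing losses under downward-closed constraints.
The ratio for prophet inequalities is polylogarithmic~\cite{Rub16,RS26}.
Feldman et al.~\cite{FGGS22} studied offering one price to each bidder and choosing the winners afterwards, which is also what each of our stages does.
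Afshinmehr et al.~\cite{AAA26} showed that the best welfare ratio of clock auctions is $\Theta(\log n/\log\log n)$, even with known priors.
Our auction is not a clock auction, since it may return to a bidder with a lower price.

Our tools come from probabilistic combinatorics.
Spread distributions were used in \cite{ALWZ21,FKNP21}.
Lemma~\ref{lem:cover} is a weighted form of the planting argument of Mossel, Niles-Weed, Sun, and Zadik~\cite{MNSZ22}.
Lemma~\ref{lem:kernel} is an entropy form of the spread approximation of Kupavskii and Zakharov~\cite{KZ22}.
The fingerprints in Section~\ref{sec:containers} follow the container method~\cite{KW82,BMS15,ST15}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notations.}
Logarithms and the Shannon entropy $\Ent$ are in base $2$.
The binary entropy function satisfies $\mathrm h(x)\le x\log(4/x)$.
For a vector $w$ and a set $S$, let $w(S)=\sum_{e\in S}w_e$.
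Products and powers of vectors are coordinatewise.
We write $W\sim q$ if the random set $W$ contains each element $e$ independently with probability $q_e$.
We fix the constants
\[
    \kappa_0=256,\qquad \epsilon_0=2^{1-\kappa_0},\qquad \gamma=2^{-9}.
\]

\subsection{Single-parameter Auctions}

Bidder $i\in[n]$ has a value $v_i\in[0,1]$ and quasilinear utility.
The set of winners must belong to a downward-closed family $\cI\subseteq 2^{[n]}$.
Its \emph{rank} $k$ is the size of its largest member.
An auction is \emph{truthful} if bidding one's value is a dominant strategy and gives nonnegative utility.
It is \emph{universally truthful} if this holds for every outcome of its random choices.
Let $M(D)$ be the expected revenue of $M$ on $D$, and let $\OPT(D)$ be the supremum of $M(D)$ over truthful auctions.

For distributions on $[0,1]$, the relation $\succeq$ is first-order stochastic dominance.
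For product distributions it is meant coordinatewise.
We use two standard facts.
\begin{enumerate}
\item[(F1)] If $D'\succeq\tD$ are product distributions, then $\OPT(D')\ge\OPT(\tD)$ (see \cite{DHP16,CHMY22}).
\item[(F2)] A finitely supported product distribution has an optimal auction of the following form~\cite{Mye81}.
Bidder $i$ faces a threshold that depends only on $v_{-i}$ and is either $\infty$ or a point of her support.
She wins, and pays the threshold, exactly when her value is at least the threshold.
\end{enumerate}

\begin{definition}
A distribution $D$ on $[0,1]^n$ \emph{conditionally dominates} a product distribution $\tD$ if, for every $i$ and almost every $v_{-i}$, the law of $v_i$ given $v_{-i}$ dominates $\tD_i$.
\end{definition}

Every product distribution $D\succeq\tD$ satisfies this definition, and so does every mixture of them.

\subsection{Spread Sets}

All ground sets are finite.
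A random set $T$ is \emph{$z$-spread} if $\Pr[S\subseteq T]\le\prod_{e\in S}z_e$ for every fixed set $S$.
The first lemma says that a slightly denser independent set can cover much of a spread set.

\begin{lemma}[cf.\ \cite{MNSZ22}]
\label{lem:cover}
Let $q_e\in(0,1)$, $\kappa_e\ge4$, and $\Lambda\ge1$.
Let $(\omega,P)$ be a finitely supported random pair, where the set $P$ satisfies
$\Pr[S\subseteq P]\le\Lambda\prod_{e\in S}q_e2^{-\kappa_e}$ for all $S$.
Then $(\omega,P)$ can be coupled with $W\sim q$ so that
\[
    \E\kappa(P\cap W)\ge\tfrac12\E\kappa(P)-2\log\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $P$.
Draw $P_0$ from $\mu$ and $W\sim q$ independently, and let $O=P_0\cup W$.
Draw $P$ afresh from the conditional law of $P_0$ given $O$, and then draw $\omega$ given $P$.
The pair $(\omega,P)$ has the required law, and $P\setminus W\subseteq P\cap P_0$.

The likelihood ratio of $O$ with respect to $W$ is $Z(O)=\sum_{S\subseteq O}\mu(S)\prod_{e\in S}q_e^{-1}$.
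Hence $\E\log Z(O)\ge0$.
Given $O$, the probability of $P=S$ is the term of $S$ in this sum divided by $Z(O)$.
Therefore
\[
    \E\big[Z(O)\,2^{\kappa(P\cap P_0)/2}\,\big|\,P_0\big]
    =\sum_S\mu(S)\prod_{e\in S\cap P_0}\frac{2^{\kappa_e/2}}{q_e}
    \le\Lambda\prod_{e\in P_0}\big(1+2^{-\kappa_e/2}\big)\le\Lambda\,2^{|P_0|},
\]
where we grouped the sets $S$ by $S\cap P_0$.
Jensen's inequality gives $\E\kappa(P\cap P_0)\le2\log\Lambda+2\E|P_0|$.
Finally $2\E|P_0|\le\frac12\E\kappa(P)$.
\end{proof}

The second lemma makes any random set spread by revealing a part of low entropy.

\begin{lemma}[cf.\ \cite{KZ22}]
\label{lem:kernel}
Let $T$ be a random set and let $z_e\in(0,1)$.
There is a function $S=S(T)\subseteq T$ such that $\Ent(S)\le\E\sum_{e\in S}\log(4/z_e)$, and such that $T\setminus S$ is $z$-spread given any value of $S$.
\end{lemma}

\begin{proof}
Choose the function to maximize $\E\sum_{e\in S}\log(4/z_e)-\Ent(S)$.
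Comparison with $S\equiv\emptyset$ gives the entropy bound.
Suppose that $x=\Pr[A\subseteq T\setminus S\mid S=S_0]>\prod_{e\in A}z_e$ for some $S_0$ and $A$.
Then $A\ne\emptyset$.
On the event that $S=S_0$ and $A\subseteq T$, change $S$ to $S_0\cup A$.
The first term of the objective grows by more than $\Pr[S=S_0]\,x\log(4/x)$.
The entropy grows by at most $\Pr[S=S_0]\,\mathrm h(x)$.
This contradicts maximality.
\end{proof}

\section{Constant-factor Strong Revenue Monotonicity}
\label{sec:main}

\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ with the following property.
For every downward-closed set system $\cI$ and every product distribution $\tD$ on $[0,1]^n$, there is a randomized, universally truthful auction $M$ such that
\[
    M(D)\ge c\cdot\OPT(\tD)
\]
for every distribution $D$ that conditionally dominates $\tD$.
\end{theorem}

The proof gives $c=2^{-8235}$, which we have not tried to improve.

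\subsection{Examples on the Limits of the Theorem}
\label{sec:limits}

\paragraph{Example (Some Loss Is Necessary).}
We perturb the three-bidder example of \cite{CHMY22}.
The maximal feasible sets are $\{1\}$ and $\{2,3\}$.
Under $\tD$ we have $v_1=\frac12$, and each of $v_2,v_3$ is $1$ with probability $\frac1{10}$ and $\frac15$ otherwise.
The virtual value of $\frac15$ is $\frac19>0$.
So any truthful auction that earns $\OPT(\tD)$ on $\tD$ serves both $2$ and $3$ whenever one of them has value $1$.
At $v_2=v_3=1$ each of them then pays at most $\frac15$.
The point mass at this profile dominates $\tD$ and yields at most $\frac25<\OPT(\tD)$.

\paragraph{Example (Marginal Dominance Is Not Enough).}
Consider one item, and let each value be $1$ with probability $1/n$ and $0$ otherwise.
Independent values give revenue at least $\frac12$.
Identical values with the same marginals give at most $1/n$.

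\subsection{Splitting the Winners into Stages}

Assume that $\OPT(\tD)>0$.
A \emph{copy} of bidder $i$ is a pair $e=(i,p_e)$, where the price $p_e\le1$ is a power of two.
Put
\[
    q_e=\tfrac12\Pr_{v_i\sim\tD_i}[v_i>p_e].
\]
A set of copies is \emph{feasible} if its bidders are distinct and form a member of $\cI$.

\begin{lemma}
\label{lem:copies}
There is a finite collection of copies, all with $q_e>0$, with the following properties.
\begin{enumerate}
\item[(a)] If $e,f$ are copies of the same bidder and $p_f<p_e$, then $p_fq_f\ge2p_eq_e$.
\item[(b)] Some random feasible set $T^*$ of these copies is $2q$-spread and has $\E p(T^*)\ge\OPT(\tD)/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta\le\OPT(\tD)/(2n)$ be a power of two.
Draw $v\sim\tD$ and round each $\max\{v_i,\delta\}$ up to a power of two.
By (F1), the auction of (F2) for the rounded values earns at least $\OPT(\tD)$.
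Replace its thresholds that equal $\delta$ by $\infty$, which loses at most $n\delta$, and halve the others.
We obtain thresholds $t_i(v_{-i})$ with $\{i:v_i>t_i\}\in\cI$ and
\[
    \sum_i\E R_i(t_i)\ge\OPT(\tD)/4,
    \qquad\text{where } R_i(p)=p\Pr[v_i>p] \text{ and } R_i(\infty)=0 .
\]

For each $i$, scan the powers of two in $[\delta,1]$ downwards.
Retain $p$ if $R_i(p)$ is positive and at least twice the revenue of the last retained price, if there is one.
The retained prices define the copies and satisfy (a).
Raise each finite $t_i$ to the smallest retained price $p_i\ge t_i$.
Then $R_i(p_i)\ge R_i(t_i)/2$.
Let $T^*$ consist of the copies $(i,p_i)$ with $v_i>p_i$.
It is feasible by downward closure, and $2q$-spread by independence of the values.
\end{proof}

We use only these copies from now on.
List each bidder's copies by price.
If $e$ is $d$ positions above $f$, then
\begin{equation}
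\label{eq:geometric}
    p_e\ge2^dp_f,\qquad p_eq_e\le2^{-d}p_fq_f,\qquad q_e\le4^{-d}q_f .
\end{equation}
For a stage $t=1,2,\dots$, put $\kappa^t_e=2^tp_e$.
Call $e$ \emph{large at stage $t$} if $\kappa_e^t\ge\kappa_0$, and \emph{small} otherwise.
Summing either over the stages at which a fixed copy is large, or over one bidder's large copies at a fixed stage, we have
\begin{equation}
\label{eq:sums}
    \sum2^{-\kappa_e^t}\le\epsilon_0,\qquad\sum(\kappa_e^t)^{-2}\le2\kappa_0^{-2}.
\end{equation}

\begin{lemma}
\label{lem:stages}
There are disjoint random sets $S_1,\dots,S_\tau$, whose union is always feasible, with the following properties.
\begin{enumerate}
\item[(a)] Given any value of $(S_1,\dots,S_{t-1})$, the set $S_t$ is $q2^{-4\kappa^t}$-spread.
\item[(b)] Let $T_t$ be the set of copies in $S_t$ that are large at stage $t$.
Then $\Gamma:=\sum_t\E p(T_t)\ge2^{-8199}\,\OPT(\tD)$.
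\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_0=2^{2+32\kappa_0}$.
Form $T$ by keeping each member of $T^*$ independently with probability $1/(2C_0)$.
Then $T$ is $(q/C_0)$-spread, and hence $q2^{-4\kappa^1}$-spread.

Given $S_1,\dots,S_{t-1}$, apply Lemma~\ref{lem:kernel} to the conditional law of the remainder $T\setminus\bigcup_{s<t}S_s$, with $z=q2^{-4\kappa^{t+1}}$.
Call the resulting set $S_t$.
Property (a) follows, because $S_t$ is a subset of the preceding remainder.
Every $S_t$ is a function of $T$, so each positive conditional probability is at least the smallest atom of the law of $T$.
As $z$ tends to $0$, the remainder is empty after some stage $\tau$.

Let $S_{\le t}=\bigcup_{s\le t}S_s$.
The spread of $T$ and the chain rule give, respectively,
\[
    \E\sum_{e\in S_{\le t}}\log\frac{C_0}{q_e}
    \;\le\;\Ent(S_{\le t})
    \;\le\;\sum_{s\le t}\E\sum_{e\in S_s}\Big(2+\log\frac1{q_e}+8\cdot2^sp_e\Big).
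\]
Hence $\kappa_0\E|S_t|\le\frac14\sum_{s\le t}2^s\E p(S_s)$.
A small copy at stage $t$ has price below $2^{-t}\kappa_0$, so
\[
    \sum_t\E p(S_t\setminus T_t)\le\frac14\sum_s\E p(S_s)\sum_{t\ge s}2^{s-t}\le\frac12\E p(T).
\]
Thus $\Gamma\ge\frac12\E p(T)\ge\OPT(\tD)/(32C_0)$.
\end{proof}

We call $S_1,\dots,S_\tau$ the \emph{reference process}.
A \emph{history} is a value of $(S_1,\dots,S_{t-1})$ that has positive probability.

\subsection{Selection within One Stage}

Let $\Omega$ be a finite set of outcomes, each with a set $T(\omega)\subseteq\cE$.
A \emph{priority rule} is a random linear order on the pairs $(\omega,R)$ with $R\subseteq T(\omega)$.
We call its randomness the \emph{seed}.
On input $V\subseteq\cE$, it outputs the first pair with $R\subseteq V$, denoted by $(\omega(V),R(V))$.
Let $x_e(V)$ be the probability over the seed that $e\in R(V)$.

In the next lemma, $V$ stands for the copies that the real bidders accept and $W$ for those that the prior promises.
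The function $G$ is the value of the later stages.
It must be preserved without any loss, since the number of stages is unbounded.

\begin{lemma}[Capped Selection]
\label{lem:selection}
Let $q_e\in(0,\frac12]$ and $\kappa_e\ge\kappa_0$ for $e\in\cE$.
Let $\mu$ be a distribution on $\Omega$ under which $T(\omega)$ is $q2^{-3\kappa}$-spread and $\mu_e:=\Pr_\mu[e\in T(\omega)]>0$ for all $e$.
Put
\[
    r_e=\log(q_e/\mu_e),\qquad a_e=r_e^{-4}.
\]
For every $G:\Omega\to\mathbb R$ there is a priority rule such that
\[
    \E G(\omega(V))+\E\sum_e\kappa_e\min\{x_e(V),a_e\}
    \;\ge\;\E_\mu G+\gamma\E_\mu\kappa(T)-\E\kappa(W\setminus V)
\]
for every random pair of sets $(V,W)$ that is independent of the seed and has $W\sim q$.
\end{lemma}

We first derive Theorem~\ref{thm:main} from this lemma, and prove the lemma in Section~\ref{sec:selection}.

\subsection{Bounding a Bidder's Future Caps}
\label{sec:eligibility}

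For a history $h$ before stage $t$, let $\pi_e^t=\Pr[e\in T_t\mid h]/q_e$.
Then $\pi_e^t\le2^{-4\kappa_e^t}$.
We will apply Lemma~\ref{lem:selection} with rates $q2^{-\kappa^t}$.
The resulting caps are
\[
    a_e^t=\Big(\log\frac1{\pi_e^t}-\kappa_e^t\Big)^{-4}
\]
when $\pi_e^t>0$, and we put $a_e^t=0$ otherwise.
The expression in parentheses is at least $\kappa_e^t$ and at least $\frac12\log(1/\pi_e^t)$.
Hence, when $\pi_e^t>0$,
\begin{equation}
\label{eq:caps}
    a_e^t\le(\kappa_e^t)^{-2}\min\Big\{1,\ \frac4{\log^2(1/\pi_e^t)}\Big\}.
\end{equation}
The \emph{load} $\ell_i^t$ is the sum of $a_e^t$ over the copies of $i$.
It is determined by $h$ and is at most $1$.
Stage $t$ is \emph{calm} for $i$ if $\E[\sum_{s\ge t}\ell_i^s\mid h]\le2$ in the reference process.

\begin{lemma}
\label{lem:calm}
At least half of $\Gamma$ comes from copies $e\in T_t$ such that stage $t$ is calm for the bidder of $e$.
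\end{lemma}

\begin{proof}
Fix $i$, $t$, and $h$, and put $m_f(h)=\Pr[f\in\bigcup_sT_s\mid h]/q_f$.
By \eqref{eq:caps}, the copies that are large at stage $t$ contribute at most $4\kappa_0^{-2}$ to $\sum_{s\ge t}\ell_i^s$.
Let $f_1,f_2,\dots$ be the other copies of $i$, in decreasing order of price.
For $0<\pi\le\frac12$ and $d\ge1$,
\[
    \frac1{\log^2(1/\pi)}\le\frac4{d^2}+2^{d/2}\pi,
\]
as one sees by comparing $\pi$ with $2^{-d/2}$.
Apply this to $f_d$, and use \eqref{eq:sums} and \eqref{eq:caps}:
\[
    \E\Big[\sum_{s\ge t}\ell_i^s\,\Big|\,h\Big]
    \le\frac4{\kappa_0^2}+\sum_d\Big(\frac{32}{\kappa_0^2d^2}+2^{d/2}m_{f_d}(h)\Big)
    \le1+\sum_d2^{d/2}m_{f_d}(h).
\]
So the last sum exceeds $1$ whenever the stage is not calm.

Let $e$ be a copy of $i$ that is large at stage $t$.
Write $d(e,f)$ for the number of positions by which $e$ is above $f$.
Then $d(e,f_d)\ge d$.
Using $\pi_e^t\le2^{-\kappa_e^t}$ and \eqref{eq:geometric}, we get
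\begin{align*}
    p_e\Pr[e\in T_t,\ t\text{ not calm}]
    &\le p_eq_e2^{-\kappa_e^t}\sum_{f\text{ below }e}2^{d(e,f)/2}\E m_f(h)\\
    &\le2^{-\kappa_e^t}\sum_{f\text{ below }e}2^{-d(e,f)/2}\,p_f\Pr\Big[f\in\bigcup_sT_s\Big].
\end{align*}
The sum over $t$ and $e$ is at most $3\epsilon_0\Gamma\le\Gamma/2$.
\end{proof}

Calmness bounds the future load under the reference process.
We need a bound that also holds when the bids steer the history.
Toss a fresh fair coin at each stage to declare it \emph{live} or \emph{simulated}.
In an \emph{admissible run}, a simulated stage draws $S_t$ afresh from its reference law given the history.
A live stage may choose any $S_t$ in the support of that law, by any method that does not see future randomness.
The reference process with independent coins is one admissible run.

Group the stages into \emph{epochs} for bidder $i$.
An epoch starts at the first calm stage after the preceding epoch, if any.
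It is \emph{completed} at the first stage at which its total load reaches $2^{17}$, and otherwise lasts until stage $\tau$.
Every calm stage lies in an epoch, and each epoch has load at most $2^{17}+1$.

For an epoch that starts at stage $s$, and for $t\ge s-1$, let $Z_t$ be the reference probability that it is completed, given $S_1,\dots,S_t$.
By Markov's inequality, $Z_{s-1}\le2^{-16}$.
The epoch is \emph{successful} if it is completed and
\[
    \prod_{t\text{ a simulated stage of the epoch}}\frac{Z_t}{Z_{t-1}}\ge2^8 .
\]
The $j$-th epoch is \emph{eligible} if, for every $1\le l<j$, at least $l/4$ of the $l$ epochs immediately before it are successful.
Bidder $i$ is eligible at stage $t$ if $t$ lies in one of her eligible epochs.
This is determined by the \emph{state} before stage $t$, meaning the history and the earlier coins.
Let
\[
    \cE_t=\{e:\pi_e^t>0\text{ and the bidder of }e\text{ is eligible at stage }t\}.
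\]

\begin{lemma}
\label{lem:eligible}
\begin{enumerate}
\item[(a)] In the reference process, $\E\sum_{t\text{ live}}p(S_t\cap\cE_t)\ge\Gamma/12$.
\item[(b)] In any admissible run, given everything through any stage $t$, the expected total load of bidder $i$ over later stages at which she is eligible is at most $2^{19}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $S_1,\dots,S_\tau$, which fixes the epochs.
In a completed epoch the product of $Z_t/Z_{t-1}$ over all its stages is $1/Z_{s-1}\ge2^{16}$.
So either the live stages or the simulated stages contribute at least $2^8$.
By symmetry the epoch is successful with probability at least $\frac12$.
Different epochs use different coins, so their failure indicators are dominated by independent fair bits.
The running averages of such bits form a reversed martingale.
By Doob's inequality, one of them exceeds $\frac34$ with probability at most $\frac23$.
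Thus each epoch is eligible with probability at least $\frac13$.
Independently, each of its stages is live with probability $\frac12$.
Now apply Lemma~\ref{lem:calm}.

(b) In an admissible run, the product over the simulated stages of an epoch is a nonnegative martingale that starts at $1$, if we read $0/0$ as $1$.
So, given the past, each new epoch is successful with probability at most $2^{-8}$.
Number the epochs that start after stage $t$ as $0,1,2,\dots$.
Epoch $l$ is eligible only if at least $l/4$ of the epochs $0,\dots,l-1$ are successful.
This has probability at most $2^l\cdot2^{-8l/4}=2^{-l}$.
Counting the epoch in progress, the expected load is at most $3(2^{17}+1)\le2^{19}$.
\end{proof}

\subsection{The Auction}

Let $G_t$ be the expectation of $\sum_{s\ge t,\ s\text{ live}}p(S_s\cap\cE_s)$ in the reference process, given the state before stage $t$.
Then $G_1\ge\Gamma/12$ and $G_{\tau+1}=0$.

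For every stage $t$ and state, fix the priority rule of Lemma~\ref{lem:selection} for the following data.
The outcomes are the possible values of $S_t$ given the history, and $\mu$ is their reference law.
The ground set is $\cE_t$, and $T(S_t)=S_t\cap\cE_t$.
The weights are $\kappa^t$ and the rates are $q2^{-\kappa^t}$.
The function $G$ is $\gamma2^tG_{t+1}$, evaluated after a live stage with outcome $S_t$.
Lemma~\ref{lem:stages}(a) gives the required spread, and the caps are the numbers $a_e^t$.

\paragraph{Runs.}
The \emph{run on a bid vector $v$} goes through the stages in order.
At a simulated stage it draws $S_t$ from its reference law and sets $R_t=\emptyset$.
At a live stage it draws a set $O_t\subseteq\cE_t$ of \emph{open} copies with $O_t\sim2^{-\kappa^t}$.
It then applies the priority rule to
\[
    V_t=\{(i,p)\in O_t:v_i>p\}
\]
and calls the output $(S_t,R_t)$.
All random choices are drawn in advance, independently for every stage and state, and stored in a table.
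Runs on different bid vectors use the same table.

\paragraph{Offers.}
The \emph{baseline} of bidder $i$ is the run on $(0,v_{-i})$.
Let $V_t^{-i}$ be its input at a live stage $t$.
An open copy $e$ of $i$ is an \emph{offer} at this stage if $e\in R(V_t^{-i}\cup\{e\})$.
Each offer is \emph{kept}, independently, with probability
\[
    2^{-21}\min\{1,\ a_e^t/\eta_e^t\},\qquad\text{where }\eta_e^t=x_e(V_t^{-i}\cup\{e\}).
\]

\paragraph{Prices.}
The auction $M$ chooses one of two pricing schemes, each with probability $\frac12$.
\begin{enumerate}
\item The price of bidder $i$ is the lowest price $\theta_i$ among all her offers.
\item The price of bidder $i$ is that of her last kept offer, with a fixed order within each stage.
\end{enumerate}
The price is $\infty$ if there is no such offer.
A bidder wins, and pays her price, exactly when her bid exceeds it.
Let $\Rev_1$ and $\Rev_2$ be the expected revenues of the two schemes on $D$.

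\begin{lemma}
\label{lem:truthful}
The run on $v$ has the same outputs as the baseline of $i$ at all stages before the first one at which $i$ has an offer priced below $v_i$.
If that stage exists, its set $R_t$ contains a copy of $i$.
Consequently $M$ is feasible and universally truthful.
\end{lemma}

\begin{proof}
Suppose that the two runs agree before a live stage $t$.
Then $V_t$ is $V_t^{-i}$ together with the open copies of $i$ priced below $v_i$.
If $R_t$ contains no copy of $i$, the output is also the first available pair for $V_t^{-i}$, and the runs still agree.
If $R_t$ contains a copy $e$ of $i$, it contains no other copy of $i$.
So the output is also the first available pair for $V_t^{-i}\cup\{e\}$, and $e$ is an offer priced below $v_i$.
Conversely, such an offer provides an available pair ahead of the baseline's output, so $R_t$ must contain a copy of $i$.

Every winner therefore has a copy in $\bigcup_tS_t$ in the run on $v$.
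This set is feasible, because the run stays in the support of the reference process.
Finally, for fixed randomness a bidder's price does not depend on her bid.
\end{proof}

\subsection{Revenue Analysis}

Fix $D$ that conditionally dominates $\tD$, and consider the run on $v\sim D$.
Define
\[
    C_t=\sum_{e\in\cE_t}p_e\min\{x_e(V_t),a_e^t\}
\]
at live stages, and $C_t=0$ at simulated ones.
We will use the following observation twice.
If bidder $i$ has a copy in $\cE_t$, then by feasibility she has none in $S_1,\dots,S_{t-1}$.
By Lemma~\ref{lem:truthful}, the run then agrees with her baseline before stage $t$.

The second pricing scheme collects a constant fraction of the capped values.

\begin{lemma}
\label{lem:rev2}
$\Rev_2\ge2^{-22}\sum_t\E C_t$.
\end{lemma}

\begin{proof}
Fix $v$ and a bidder $i$.
Her baseline is an admissible run.
Condition on its past, on stage $t$ being live, on the other bidders' open copies, and on a copy $e$ of $i$ being open.
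Then $e$ is offered and kept with probability exactly $2^{-21}\min\{\eta_e^t,a_e^t\}$.

This event is independent of which other copies of $i$ are open.
By \eqref{eq:sums}, one of them is open with probability at most $\epsilon_0\le\frac14$.
By Lemma~\ref{lem:eligible}(b), the expected number of her kept offers at later stages is at most $2^{-21}\cdot2^{19}=\frac14$, given everything through stage $t$.
So $e$ becomes her last kept offer with probability at least $2^{-22}\min\{\eta_e^t,a_e^t\}$.
She then pays $p_e$ if $v_i>p_e$.

Now suppose that $e$ contributes to $C_t$ in the run on $v$.
Then $e\in V_t\subseteq\cE_t$, so $e$ is open, $v_i>p_e$, and the baseline is in the same state.
Deleting the other copies of $i$ from $V_t$ does not change an output that contains $e$.
Hence $x_e(V_t)\le\eta_e^t$.
Summing over $t$ and $e$ proves the lemma.
\end{proof}

The earlier outputs reveal information about $v$, so the values need not dominate $\tD$ given the past.
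The first pricing scheme pays for this deficit.
Let $\cF_t$ consist of the table entries and the outputs of all stages before $t$.

\begin{lemma}
\label{lem:rev1}
There are random sets $W_1,\dots,W_\tau$ such that $W_t\sim q$ given $\cF_t$, the triple $(\cF_t,v,W_t)$ is independent of the table entries of stage $t$, and
\[
    \E\sum_{t\text{ live}}p\big((W_t\cap O_t)\setminus V_t\big)\le\Rev_1 .
\]
\end{lemma}

\begin{proof}
Let $s_i(p)=\Pr_D[v_i>p\mid v_{-i}]$, so that $s_i(p_e)\ge2q_e$ for every copy $e$ of $i$.
Let $\theta_i^t\ge\theta_i$ be the lowest price among her offers before stage $t$.

Suppose that $i$ has a copy in $\cE_t$.
By Lemma~\ref{lem:truthful}, given $v_{-i}$ and the earlier table entries, the observed outputs reveal exactly that $v_i\le\theta_i^t$.
Therefore
\begin{equation}
\label{eq:deficit}
    \Pr[v_i>p_e\mid\cF_t,v_{-i}]\ge2q_e-\min\{2q_e,\ s_i(\theta_i^t)\}.
\end{equation}

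Given $\cF_t$, let $\zeta_i$ be the quantile of $v_i$ in its conditional law given $v_1,\dots,v_{i-1}$, randomized at atoms.
The $\zeta_i$ are independent and uniform.
Let $u_i$ be the monotone function of $\zeta_i$, increasing with $v_i$, that is distributed as the highest price of a copy of $i$ in a set $W\sim q$.
This price is $0$ if there is no such copy.
Draw the copies of $i$ in $W_t$ from their conditional law given $u_i$.
Then $W_t\sim q$.

By \eqref{eq:geometric} we have $\Pr[u_i\ge p_e]\le2q_e$.
The monotone coupling and \eqref{eq:deficit} give, for $e\in\cE_t$,
\[
    \Pr[e\in W_t,\ v_i\le p_e\mid\cF_t]\le\E\big[\min\{2q_e,s_i(\theta_i^t)\}\,\big|\,\cF_t\big].
\]
Copy $e$ is open with probability $2^{-\kappa_e^t}$.
By \eqref{eq:sums}, the expectation in the lemma is at most
\[
    \epsilon_0\sum_i\E\sum_{e\text{ a copy of }i}p_e\min\{2q_e,\ s_i(\theta_i)\}.
\]
The inner sum is zero if $\theta_i=\infty$.
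Otherwise $\theta_i=p_f$ for a copy $f$.
The copies priced at most $\theta_i$ contribute at most $2\theta_is_i(\theta_i)$.
By \eqref{eq:geometric}, the others contribute at most $2p_fq_f\le\theta_is_i(\theta_i)$.
The total is at most $3\epsilon_0\Rev_1\le\Rev_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\cF_t$.
If stage $t$ is live, apply Lemma~\ref{lem:selection} to the pair $(V_t,W_t\cap O_t)$ and divide by $2^t$.
If it is simulated, its outcome has the reference law.
Averaging over the coin gives
\[
    \E[C_t+\gamma G_{t+1}\mid\cF_t]
    \ge\gamma G_t-\E\big[\one_{t\text{ live}}\;p\big((W_t\cap O_t)\setminus V_t\big)\,\big|\,\cF_t\big].
\]
Take expectations and sum over $t$.
Lemmas~\ref{lem:rev2} and~\ref{lem:rev1} yield
\[
    2^{22}\Rev_2+\Rev_1\ge\gamma G_1\ge\gamma\Gamma/12 .
\]
Hence $M(D)=\frac12(\Rev_1+\Rev_2)\ge2^{-36}\,\Gamma\ge2^{-8235}\,\OPT(\tD)$.
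\end{proof}

\section{Proof of the Capped Selection Lemma}
\label{sec:selection}

This section uses only the notation of Lemma~\ref{lem:selection}.
Subtract a constant so that $\E_\mu G=0$, and put $\sigma=\E_\mu\kappa(T)$.

The simplest way to respect the caps is to commit in advance to a random set, a \emph{container}, that includes each $e$ with probability at most $a_e$.
If this achieves too little, we use a second rule.
It asks that the selected elements be accompanied by many \emph{phantom} elements, which the seed supplies.
An input that makes this rule exceed the caps on much of its weight would reveal a good container, and there is none.

\subsection{Rules That Commit to a Container}

For $K\subseteq\cE$ define
\[
    \Val(K)=\E_{W\sim q}\max_\omega\big[G(\omega)+\kappa(T(\omega)\cap K\cap W)\big].
\]
Let $\Val^*$ be the maximum of $\E\Val(K)$ over random sets $K$ with $\Pr[e\in K]\le a_e$ for all $e$.

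Suppose that $\Val^*\ge\gamma\sigma$.
Draw an optimal $K$ as the seed.
Put the pairs with $R\subseteq K$ first, in decreasing order of $G(\omega)+\kappa(R)$.
Then $x_e(V)\le a_e$ for every input $V$.
Replacing $W$ by $V$ lowers the maximum by at most $\kappa(W\setminus V)$, so Lemma~\ref{lem:selection} holds.

From now on assume that $\Val^*<\gamma\sigma$.
Linear programming duality gives $y$ and $\lambda\ge0$ with $y+\sum_e\lambda_ea_e=\Val^*$ and $\Val(K)\le y+\lambda(K)$ for all $K$.
Since $y\ge\Val(\emptyset)\ge0$, we have
\begin{equation}
\label{eq:dual}
    \Val(K)\le\gamma\sigma+\lambda(K)\quad\text{for all }K,
    \qquad\sum_e\lambda_ea_e\le\gamma\sigma .
\end{equation}

\begin{lemma}
\label{lem:thin}
If $\omega\sim\mu$ and a random set $P\subseteq T(\omega)$ is $qa2^{-\kappa}$-spread, then $\E\kappa(P)\le2\gamma\sigma$.
\end{lemma}

\begin{proof}
Take independent $K\sim a$ and $W\sim q$.
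Then $K\cap W\sim qa$.
Coupling $(\omega,P)$ with this set by Lemma~\ref{lem:cover} gives $\Val^*\ge\E_\mu G+\frac12\E\kappa(P)$.
\end{proof}

Let $\cE'=\{e:a_e<2^{-\kappa_e}\}$.
Lemma~\ref{lem:thin} gives $\E_\mu\kappa(T\setminus\cE')\le2\gamma\sigma$.
Split $\cE'$ into the classes $\cE_\rho=\{e\in\cE':\rho\le r_e<2\rho\}$, where $\rho$ is a power of two.
Only classes with $\rho\ge2^{64}$ occur, since $r_e^4>2^{\kappa_0}$.
Put $b_\rho=4\log(2\rho)$ and $N_\rho=\lceil\sqrt\rho\,\rceil$.
For $e\in\cE_\rho$ we have
\[
    \kappa_e\le\log(1/a_e)\le b_\rho .
\]
We will use the following numerical facts, where $\rho$ ranges over the powers of two from $2^{64}$ on:
\begin{equation}
\label{eq:numeric}
    8b_\rho\le\rho^{1/4},\qquad
    \sum_\rho N_\rho\,\rho^{-3/4}\le1,\qquad
    \sum_\rho\frac{9b_\rho^2}{\sqrt\rho}\le\gamma .
\end{equation}

\subsection{Pools of Low Entropy}

Consider the following \emph{experiment}.
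By Lemma~\ref{lem:cover}, couple $\omega\sim\mu$ with $W'\sim q2^{-\kappa-1}$ so that $\E\kappa(T\cap W')\ge\sigma/2$.
Let $W''$ be an independent set with the same law as $W'$, and put
\[
    \hat W=W'\cup W'',\qquad X=T(\omega)\cap W'\cap\cE' .
\]
Then $\hat W\sim\hat q$ for some $\hat q\le q2^{-\kappa}$, and $\E\kappa(X)\ge\sigma/2-2\gamma\sigma\ge\sigma/3$.

Independently give each $e\in\cE_\rho$ a color $\chi(e)$.
It is $0$ with probability $\frac12$, and is otherwise uniform in $\{1,\dots,N_\rho\}$.
Let $A$ be the set of elements of nonzero color, and let
\[
    Y=(\chi,\ \hat W\cap A).
\]
Fix a linear order on $\cE$.
For $e\in\cE_\rho$ and $1\le j\le N_\rho$, let $I_e^j$ consist of the colors of the elements other than $e$, the set $(\hat W\cap A)\setminus\{e\}$, and the set
\[
    X\cap\{f\in\cE_\rho:f<e,\ \chi(f)=j\}.
\]
Because of $W''$, we always have $\Pr[e\in\hat W\mid I_e^j]\ge q_e2^{-\kappa_e-1}$.
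Say that $e$ is \emph{$j$-predicted} if
\[
    \Pr[e\in X\mid I_e^j,\ e\in\hat W]>2^{-\rho/4}.
\]
This is a property of $I_e^j$.
Since $\Pr[e\in X]\le\mu_e\le q_e2^{-\rho}$, we get
\begin{equation}
\label{eq:predicted}
    \Pr[e\text{ is $j$-predicted}]\le2^{-\rho+\rho/4+\kappa_e+1}\le2^{-\rho/2}.
\end{equation}
Define the \emph{pool} of class $\rho$ and its part in $X$ by
\[
    U_\rho=\{e\in\cE_\rho\setminus A:e\text{ is $1$-predicted}\},\qquad X_\rho=X\cap U_\rho .
\]

\begin{lemma}
\label{lem:pools}
We have $\sum_\rho\E\kappa(X_\rho)\ge\sigma/8$, and $\Ent(U_\rho\mid Y)\le2\sqrt\rho\,\sigma$ for every $\rho$.
\end{lemma}

\begin{proof}
Let $X'$ be the set of $e\in X\cap A$ that are not $\chi(e)$-predicted.
We show that $X'$ is very spread.
Condition on $Y$, and consider the group of elements of class $\rho$ and color $j\ge1$.
Reveal their memberships in $X$ in order.
On reaching $e\in\hat W$, we know exactly $I_e^j$, the fact that $e\in\hat W$, and the color of $e$.
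That color is independent of everything else.
So $e$ belongs to $X'$ with conditional probability at most $2^{-\rho/4}$.
Hence any $l$ given elements of the group all lie in $X'$ with probability at most $2^{-\rho l/4}$.

For an arbitrary set $S$, each group gives such an upper bound on $\Pr[S\subseteq X'\mid Y]$.
Take the product of these bounds, raising each one of class $\rho$ to the power $\rho^{-3/4}$.
The exponents sum to at most $1$ by \eqref{eq:numeric}, so
\[
    \Pr[S\subseteq X'\mid Y]\le\prod_\rho2^{-\rho^{1/4}|S\cap\cE_\rho|/4}\le\prod_{e\in S}a_e2^{-\kappa_e}
    \qquad\text{for }S\subseteq\cE' .
\]
The probability is zero unless $S\subseteq\hat W\cap A$.
Thus $X'$ is $qa2^{-\kappa}$-spread, and $\E\kappa(X')\le2\gamma\sigma$ by Lemma~\ref{lem:thin}.

By symmetry among the nonzero colors, for $e\in\cE_\rho$,
\[
    \Pr[e\in X']=\tfrac12\Pr[e\in X,\ e\text{ not $1$-predicted}],\qquad
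    \Pr[e\in X_\rho]=\tfrac12\Pr[e\in X,\ e\text{ $1$-predicted}].
\]
Therefore $\sum_\rho\E\kappa(X_\rho)\ge\sigma/6-2\gamma\sigma\ge\sigma/8$.

Given $Y$, the pool $U_\rho$ is determined by the memberships in $X$ of the elements of $\hat W\cap\cE_\rho$ of color $1$.
The function $x\log(4q_e/x)$ is increasing on $(0,q_e]$, so
\[
    \Ent(U_\rho\mid Y)
    \le\sum_{e\in\cE_\rho}\frac{\hat q_e}{2N_\rho}\,\mathrm h\Big(\frac{\Pr[e\in X]}{\hat q_e}\Big)
    \le\sum_{e\in\cE_\rho}\frac{\mu_e(2+r_e)}{2N_\rho}
    \le2\sqrt\rho\,\sigma .\qedhere
\]
\end{proof}

\subsection{Fingerprints and Containers}
\label{sec:containers}

Everything in this subsection is defined for a fixed value of $Y$.
Let $\nu_\rho$ be the law of $U_\rho$ given $Y$.
For $U$ in its support, put
\[
    L_\rho(U)=\log\frac1{\nu_\rho(U)}+2^{\rho/4}\lambda(U),
    \qquad\phi_\rho(U)=\frac{8L_\rho(U)}\rho .
\]
By \eqref{eq:dual} and \eqref{eq:predicted}, $2^{\rho/4}\E\lambda(U_\rho)\le2^{-\rho/4+b_\rho}\gamma\sigma\le\sigma$, where the expectation is over the whole experiment.
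Together with Lemma~\ref{lem:pools}, this gives
\begin{equation}
\label{eq:phi}
    \E\phi_\rho(U_\rho)\le24\,\sigma/\sqrt\rho .
\end{equation}
Let $m_\rho(F)=\sum_{U\supseteq F}2^{-L_\rho(U)}$, the sum being over the support of $\nu_\rho$.
When $m_\rho(F)>0$, define the container of the \emph{fingerprint} $F$ by
\[
    K_\rho(F)=\big\{e\in\cE_\rho:m_\rho(F\cup\{e\})\ge2^{-\rho/8}m_\rho(F)\big\}.
\]

\begin{lemma}
\label{lem:fingerprint}
Let $U$ be in the support of $\nu_\rho$.
\begin{enumerate}
\item[(a)] Every $S\subseteq U$ has a subset $F$ with $|F|\le\phi_\rho(U)$ and $S\subseteq K_\rho(F)$.
\item[(b)] Every $F\subseteq U$ satisfies $\lambda(K_\rho(F))\le\phi_\rho(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start with $F=\emptyset$, and add an element of $S\setminus K_\rho(F)$ as long as one exists.
Each step divides $m_\rho(F)$ by more than $2^{\rho/8}$.
This quantity starts at no more than $1$ and stays at least $2^{-L_\rho(U)}$.

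(b) Draw $U'\supseteq F$ with probability $2^{-L_\rho(U')}/m_\rho(F)$.
Then $\lambda(K_\rho(F))\le2^{\rho/8}\E\lambda(U')$.
By Jensen's inequality,
\[
    2^{\rho/4}\E\lambda(U')\le\log\E2^{2^{\rho/4}\lambda(U')}\le\log\frac1{m_\rho(F)}\le L_\rho(U).
\]
Hence $\lambda(K_\rho(F))\le2^{-\rho/8}L_\rho(U)\le\phi_\rho(U)$.
\end{proof}

\subsection{The Rule}

Extend the experiment by a set $B$ that contains each element of $\cE'\setminus A$ independently with probability $\frac18$.
Define the set of phantoms by
\[
    Q=(\hat W\cap\cE')\setminus(A\cup B).
\]
The seed of our rule is distributed as $(Y,B,Q)$.

Given the seed, a \emph{candidate} consists of any outcome $\omega$, any sets $U_\rho$ in the supports of the $\nu_\rho$, and any $R\subseteq T(\omega)\cap\bigcup_\rho U_\rho$.
Define
\begin{align*}
    \Delta_\rho&=\max_{\substack{F\subseteq R\cap U_\rho\\|F|\le\phi_\rho(U_\rho)}}
    \Big[\kappa\big(R\cap K_\rho(F)\big)-\tfrac12\kappa\big(T(\omega)\cap Q\cap K_\rho(F)\big)\Big],\\
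    \score&=2G(\omega)+\tfrac12\kappa(R)-\sum_\rho\big(\Delta_\rho+3b_\rho\,\phi_\rho(U_\rho)\big).
\end{align*}
Order the pairs $(\omega,R)$ by decreasing score of their best candidate, breaking ties in a fixed way.
Pairs with no candidate come last.
They are never output, because every pair $(\omega,\emptyset)$ has a candidate.
Let $\score(V)$ be the highest score of a candidate with $R\subseteq V$.

The next two lemmas together prove Lemma~\ref{lem:selection}.

\begin{lemma}
\label{lem:sound}
For every fixed $V$, with expectations over the seed,
\[
    \E G(\omega(V))+\sum_e\kappa_e\min\{x_e(V),a_e\}\ge\E\score(V)-\gamma\sigma .
\]
\end{lemma}

\begin{proof}
Let $(\omega,(U_\rho)_\rho,R)$ be the chosen candidate, and write $\phi_\rho=\phi_\rho(U_\rho)$.
Let $J=\{e:x_e(V)>a_e\}$, which is a fixed set.
Then
\begin{equation}
\label{eq:light}
    \sum_e\kappa_e\min\{x_e(V),a_e\}\ge\E\kappa(R)-\E\kappa(R\cap J).
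\end{equation}
Let $F_\rho$ be a fingerprint of $R\cap J\cap U_\rho$ from Lemma~\ref{lem:fingerprint}(a).
Put
\[
    F=\bigcup_\rho F_\rho,\qquad K=\bigcup_\rho K_\rho(F_\rho),\qquad P=T(\omega)\cap Q\cap K .
\]
Since $R\cap J\subseteq K$, the definition of $\Delta_\rho$ gives
\begin{equation}
\label{eq:heavy}
    \kappa(R\cap J)\le\sum_\rho\Delta_\rho+\tfrac12\kappa(P).
\end{equation}

The fingerprint has low entropy because it lies in $J$.
Compare its law with the distribution on subsets $S\subseteq J$ that is proportional to $\prod_{e\in S}a_e$.
Gibbs' inequality gives
\[
    \Ent(F)\le\E\sum_{e\in F}\log\frac1{a_e}+\sum_{e\in J}\log(1+a_e)
    \le\E\sum_\rho b_\rho\phi_\rho+2\E|R|,
\]
where we used $a_e<x_e(V)$ on $J$.

Now condition on $(Y,F)$, which fixes $K$.
Since $P\subseteq Q$,
\[
    \Pr[S\subseteq P\mid Y,F]\le\frac{\Pr[S\subseteq Q\mid Y]}{\Pr[F\mid Y]}
    \le\frac1{\Pr[F\mid Y]}\prod_{e\in S}q_e2^{-\kappa_e}.
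\]
Apply Lemma~\ref{lem:cover} to the conditional law of $(\omega,P)$.
As $P\subseteq T(\omega)\cap K$, we get
\[
    \Val(K)\ge\E\big[G(\omega)+\tfrac12\kappa(P)\,\big|\,Y,F\big]-2\log\frac1{\Pr[F\mid Y]} .
\]
Take expectations, and use $\Ent(F\mid Y)\le\Ent(F)$, inequality \eqref{eq:dual}, and Lemma~\ref{lem:fingerprint}(b):
\[
    \tfrac12\E\kappa(P)\le\gamma\sigma-\E G(\omega)+\E\sum_\rho3b_\rho\phi_\rho+4\E|R| .
\]
Substitute this into \eqref{eq:heavy} and \eqref{eq:light}, and note that $4|R|\le\frac12\kappa(R)$.
\end{proof}

\begin{lemma}
\label{lem:complete}
If $(V,W)$ is independent of the seed and $W\sim q$, then
\[
    \E\score(V)\ge3\gamma\sigma-\E\kappa(W\setminus V).
\]
\end{lemma}

\begin{proof}
We complete the seed to a copy of the experiment.
The seed specifies $\hat W$ on $\cE'\setminus B$.
Define $\hat W\cap B$ by keeping each $e\in W\cap B$ independently with probability $\hat q_e/q_e$, and draw $\hat W\setminus\cE'$ afresh.
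Then $\hat W\sim\hat q$ is independent of $(\chi,B)$.
Draw $(\omega,W',W'')$ from its conditional law given $\hat W$.
All these variables now have the joint law of the experiment.
In particular $\E G(\omega)=0$.

Consider the candidate with this $\omega$, the pools $U_\rho$ of the experiment, and
\[
    R=V\cap B\cap\bigcup_\rho X_\rho .
\]
Since $B\cap X\subseteq W$, Lemma~\ref{lem:pools} gives $\E\kappa(R)\ge\sigma/64-\E\kappa(W\setminus V)$.

We have $X_\rho\setminus B\subseteq T(\omega)\cap Q$.
So $\Delta_\rho$ is at most the maximum, over $F\subseteq X_\rho$ with $|F|\le\phi_\rho:=\phi_\rho(U_\rho)$, of
\[
    \xi_F=\sum_{e\in X_\rho\cap K_\rho(F)}\kappa_e\big(\one_{e\in B}-\tfrac12\one_{e\notin B}\big).
\]
This bound does not involve $V$.
Condition on all variables of the experiment other than $B$ and $Q$.
For $0\le y\le1$ we have $\frac182^y+\frac782^{-y/2}\le1$, by convexity and the values at the endpoints.
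Since $\kappa_e\le b_\rho$, it follows that $\E2^{\xi_F/b_\rho}\le1$ for each $F$.
The number of sets $F$ is at most
\[
    \sum_{F\subseteq X_\rho}\rho^{\phi_\rho-|F|}=\rho^{\phi_\rho}(1+1/\rho)^{|X_\rho|}.
\]
By Jensen's inequality, the conditional expectation of $\max_F\xi_F$ is at most $b_\rho(\phi_\rho\log\rho+2|X_\rho|/\rho)$.

Now use \eqref{eq:phi}, the bounds $\E|X_\rho|\le\sigma$ and $\log\rho+3\le b_\rho/3$, and \eqref{eq:numeric}:
\[
    \E\sum_\rho(\Delta_\rho+3b_\rho\phi_\rho)
    \le\sum_\rho\Big(\frac{8b_\rho^2}{\sqrt\rho}+\frac{2b_\rho}\rho\Big)\sigma\le\gamma\sigma .
\]
The expected score of this candidate is thus at least $\sigma/128-\gamma\sigma-\E\kappa(W\setminus V)$.
Finally $\sigma/128=4\gamma\sigma$.
\end{proof}

\section{Applications in Robust Design and Learning}
\label{sec:applications}

Theorem~\ref{thm:main} determines the max-min revenue, up to a constant, whenever the set of possible distributions has a smallest member that is a product distribution.

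\begin{corollary}[Max-min Revenue]
\label{cor:maxmin}
Consider a downward-closed set system and a family $\mathcal D$ of distributions on $[0,1]^n$.
Suppose that $\mathcal D$ contains a product distribution $\tD$ that all its members conditionally dominate.
Then
\[
    c\cdot\OPT(\tD)\le\sup_{M\text{ truthful}}\ \inf_{D\in\mathcal D}M(D)\le\OPT(\tD).
\]
\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{thm:main}.
For the second, take $D=\tD$.
\end{proof}

For example, fix CDFs $E_i$ and radii $\alpha_i$ of any size.
Let $\mathcal D$ consist of all mixtures of product distributions whose $i$-th marginal is within Kolmogorov distance $\alpha_i$ of $E_i$ for each $i$.
The smallest member has the CDFs $\min\{1,E_i+\alpha_i\}$ on $[0,1]$.

\begin{corollary}[Understated Samples]
\label{cor:samples}
Consider a downward-closed set system of rank $k$ and a product distribution $\tD$ on $[0,1]^n$.
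From $O(\frac{nk}{\epsilon^2}\log\frac{nk}{\epsilon\delta})$ independent samples of $\tD$ one can construct a universally truthful auction $M$ with the following guarantee.
With probability at least $1-\delta$,
\[
    M(D)\ge c\,\big(\OPT(\tD)-\epsilon\big)
\]
holds simultaneously for all $D$ that conditionally dominate $\tD$.
\end{corollary}

\begin{proof}
By Lemmas 2.3 and 4.2 of \cite{CHMY22}, this many samples give a product distribution $\tilde E$ such that $\tD\succeq\tilde E$ and $\OPT(\tilde E)\ge\OPT(\tD)-\epsilon$, with probability at least $1-\delta$.
Every $D$ that conditionally dominates $\tD$ then conditionally dominates $\tilde E$.
Apply Theorem~\ref{thm:main} to $\tilde E$.
\end{proof}

\paragraph{Beyond These Results.}
The best constant in Theorem~\ref{thm:main} remains open.
Our proof also does not give a deterministic auction, a polynomial-time implementation, or revenue that is monotone in each bid vector.
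It covers set systems and their randomizations, but not arbitrary downward-closed sets of fractional allocations.

\end{document}
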